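\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Wb}{\mathcal{W}_b}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ec}{\varepsilon_{\mathsf{c}}}
\DeclareMathOperator{\dist}{dist}
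\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Critical Thresholds for Testing Generalized Thurstone Models\\ on Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a pairwise comparison model must be from the class of generalized Thurstone models before a test can detect the difference, given $k$ comparisons on each edge of a graph on $n$ agents. Makur and Singh proved that the critical threshold satisfies $\ec^2=O(1/(nk))$. Their lower bounds match this on complete graphs, but miss it by a power of $n$ on cycles, toroidal grids and regular graphs. We close these polynomial gaps. With $\ell=\min\{k,\log n\}$, we prove that $\ec^2=\Omega(1/(nk\ell^3))$ on every connected graph of bounded degree. For analytic choice functions, such as the logistic and Gaussian ones, we construct a test that attains this bound on bounded-degree expanders. On these graphs, therefore, $\ec^2=\Theta(1/(nk\ell^3))$ for all $n$ and $k$, and the earlier upper bound is not tight. For analytic choice functions and $k\gtrsim\log n$, we also give an upper bound for arbitrary connected graphs that can be polynomially smaller than $1/(nk)$, and we find the exact order of the threshold on random regular graphs of growing degree for generic model constants. In the same regime, if the bound on the utilities is removed, then $\ec^2=\Theta(\sqrt m/(n^2k))$ on every connected graph with $m$ observed pairs.
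\end{abstract}

\section{Introduction}

Most rankings computed from pairwise comparisons rest on a generalized Thurstone model (GTM). Such a model gives each of $n$ agents a utility $w_i$ and lets $i$ beat $j$ with probability $F(w_i-w_j)$, for a known choice function $F$. The Gaussian choice function gives Thurstone's model \cite{Thurstone}, and the logistic one gives the Bradley-Terry-Luce (BTL) model \cite{BT}. To check this assumption against data, Makur and Singh \cite{MS} introduced a minimax formulation of the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
H_0&:\ \text{the data come from a GTM with choice function $F$ and bounded utilities},\\
H_1&:\ \text{the data come from a model at distance at least $\epsilon$ from all such GTMs}.
\end{aligned}
\end{equation}
The smallest $\epsilon$ at which a reliable test exists is the critical threshold $\ec$. They showed that $\ec^2=O(1/(nk))$ on every observation graph, where $k$ is the number of comparisons per observed pair, and that this is tight on complete graphs. On the sparse graphs they considered, their lower bounds on $\ec^2$ are smaller by a factor of $n^{3/4}$ or $n$. This leaves the question: \emph{What is the critical threshold when only a small fraction of the pairs is compared?}

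A model can violate $H_0$ in two ways. Its probabilities may be inconsistent with every utility vector, or they may require utilities outside the permitted range. We show that the two violations become detectable at different scales, and that the second determines the threshold on graphs of bounded degree.

\subsection{Main Contributions}

Write $\ell=\min\{k,\log n\}$, and let $m$ be the number of observed ordered pairs. The first three items below concern the testing problem of \cite{MS} without modification. Table~\ref{tab:bounds} compares the bounds.
\begin{enumerate}
\item We prove $\ec^2=\Omega(1/(nk\ell^3))$ for every connected graph of bounded degree and every $k$, under the assumptions of \cite{MS} on $F$ (Theorem~\ref{thm:lower}). This determines the threshold up to logarithmic factors for all three sparse families in \cite[Table 1]{MS}, and up to constants when $k$ is bounded.
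\item We improve the upper bound on expanders (Theorem~\ref{thm:expander}). This gives the exact order $\ec^2\asymp 1/(nk\ell^3)$ for bounded degree, and an exact formula for nearly Ramanujan graphs of any degree (Corollary~\ref{cor:graphs}).
\item For every connected graph and $k\gtrsim\log n$, we prove $\ec^2=O((\sqrt m+N)/(n^2k))$, where $N\le n$ counts how many utilities can lie near the end of their range at once (Theorem~\ref{thm:general}).
\item If the utilities are unrestricted, we prove $\ec^2\asymp\sqrt m/(n^2k)$ for every connected graph and $k\gtrsim\log n$ (Proposition~\ref{prop:unbounded}).
\end{enumerate}
Items 2--4 require $F$ to be analytic. On the cycle and the toroidal grid, a factor $\ell^3$ remains between the two bounds.

\begin{table}[t]
\centering
\caption{Orders of the bounds on $\ec^2$, with $\ell=\min\{k,\log n\}$. Graphs are connected and $d$ is constant. The upper bound in the last row assumes that $F$ is analytic.}
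\label{tab:bounds}
\medskip
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Makur and Singh \cite{MS}} & \multicolumn{2}{c}{This paper}\\
Graph & Lower & Upper & Lower & Upper\\
\midrule
Single cycle & $1/(n^2k)$ & $1/(nk)$ & $1/(nk\ell^3)$ & unchanged\\
Toroidal grid & $1/(n^{7/4}k)$ & $1/(nk)$ & $1/(nk\ell^3)$ & unchanged\\
$d$-regular graph & $1/(n^2k)$ & $1/(nk)$ & $1/(nk\ell^3)$ & unchanged\\
$d$-regular expander & $1/(n^2k)$ & $1/(nk)$ & $1/(nk\ell^3)$ & $1/(nk\ell^3)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

The closest work is \cite{MS}, whose lower bound extends the cycle decomposition method of Seshadri and Ugander \cite{SU}. A spectral test for the BTL model is analyzed in \cite{MSBTL}, and two-sample tests for comparison data in \cite{RBSS}. The splitting of comparison data into a gradient and a cyclic residual is the basis of HodgeRank \cite{JLYY}. Singh and Davidov \cite{SD} derive the asymptotic behavior of lack-of-fit tests built on this residual for real-valued comparisons. Our first statistic applies the same projection to binary data. To do so we need estimates of $F^{-1}(p)$ with very small bias, which we obtain by a version of Taylor series bias correction \cite{Withers,JH}.

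The bound on the utilities connects \eqref{eq:problem} to the testing of convex hypotheses. Juditsky and Nemirovski \cite{JN} used moment-matching priors to show that positivity is hard to test. With the same priors, Blanchard, Carpentier and Gutzeit \cite{BCG} showed that the squared separation rate for an orthant in $\R^n$, under standard Gaussian noise, lies between $n/\log^3n$ and $n$ up to constants. We take the priors, and with them the exponent $3$ in our lower bounds, from these two papers. What is new is their embedding in comparison models on graphs, and a test that attains the logarithmic factor. That test follows Lepski, Nemirovski and Spokoiny \cite{LNS} in replacing a nonsmooth functional by a combination of complex exponentials, which are then estimated; see \cite{CL} for the polynomial analogue and \cite{KMWB} for related work on tolerant testing. The particular function we use is a power of the Fourier transform of the Kaiser window \cite{KS}.

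\section{Formal Model and Setup}

We work in the setting of \cite{MS}. The observation graph $\G=([n],\calE)$ is connected, with $n\ge2$. Here $\calE$ is a symmetric set of ordered pairs of distinct agents, and $m=|\calE|$. We write $d$ for the maximum degree, $L$ for the Laplacian, and $\lambda_2$ for the second smallest eigenvalue of $L$. We call $\G$ a \emph{$\gamma$-expander} if $\lambda_2\ge\gamma d$. The matrix $X\in\R^{m\times n}$ has the row $(\be_i-\be_j)^\T$ for each $(i,j)\in\calE$, so that $X^\T X=2L$. Its pseudoinverse is $X^\dagger$. Unmarked norms are Euclidean or operator norms.

\subsection{Comparison Models}

A \emph{pairwise comparison model} is a matrix $P$ with entries $p_{ij}\in(0,1)$ for $(i,j)\in\calE$ and zeros elsewhere. As in \cite{MS}, we do not require $p_{ij}+p_{ji}=1$. The data consist of $k$ Bernoulli$(p_{ij})$ variables for each $(i,j)\in\calE$, all independent. The GTM with utilities $w\in\R^n$ is the model $\sF(w)$ with entries $F(w_i-w_j)$ on $\calE$. For a constant $b>0$, the permitted utilities are
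\[
\Wb=\{w\in\R^n:\ \|w\|_\infty\le b,\ \one^\T w=0\}.
\]

\subsection{Assumptions on Comparison Models}

\begin{assumption}[Dynamic Range]\label{as:range}
For a constant $\delta\in(0,1/2)$ with $F(2b)\ge1-\delta$, all models under consideration have $p_{ij}\in I=[\delta,1-\delta]$ for $(i,j)\in\calE$.
\end{assumption}

\begin{assumption}[Choice Function]\label{as:F}
(a) $F$ is a distribution function with $F(-x)=1-F(x)$ and a continuous positive derivative on $[-2b,2b]$. (b) $F$ is real analytic on an open interval containing $[-2b,2b]$.
\end{assumption}

Assumptions~\ref{as:range} and \ref{as:F}(a) are in force throughout, and both hold in \cite{MS}. Indeed, the strong log-concavity assumed there makes the nonnegative function $F'/F$ strictly decreasing on $[-2b,2b]$, so the even function $F'$ has no zero in this interval. Part (b) is an additional assumption, which we invoke by saying that $F$ is analytic. It holds for the BTL and Thurstone models.

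Let $g$ be the inverse of $F$ on $[-2b,2b]$, and put
\[
\tau=g(1-\delta)\le 2b,\qquad R=\lceil 2b/\tau\rceil,\qquad \ell=\min\{k,\log n\}.
\]
The letters $c,C$ denote positive constants that may change from one occurrence to the next. They, and the constants implied by $\asymp$, depend only on $F,\delta,b$ and on the parameters that a statement declares fixed.

\subsection{Minimax Formulation}

Let $D(P)=\inf_{w\in\Wb}\|P-\sF(w)\|_\Fr$. Among the models satisfying Assumption~\ref{as:range}, let $\calM_0$ consist of the $\sF(w)$ with $w\in\Wb$, and let $\calM_1(\epsilon)$ consist of those with $D(P)\ge n\epsilon$. The minimax risk and the critical threshold are
\[
\mathcal R(\epsilon)=\inf_\phi\Big\{\sup_{P\in\calM_0}\P_P(\phi=1)+\sup_{P\in\calM_1(\epsilon)}\P_P(\phi=0)\Big\},
\qquad
\ec=\inf\{\epsilon>0:\mathcal R(\epsilon)\le\tfrac12\}.
\]
Here $\phi$ ranges over randomized tests, and a supremum over the empty set is zero.

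\section{Main Results}

We first split the separation distance into two parts and introduce statistics for them. We then state the upper bounds, the lower bounds, and their consequences for specific graphs.

\subsection{Separation Distance and Test Statistics}

For a model $P$ and a vector $u\in\R^n$, define
\begin{gather*}
\theta=(g(p_{ij}))_{(i,j)\in\calE}\in[-\tau,\tau]^m,\qquad w^*=X^\dagger\theta,\qquad \Pi=I_m-XX^\dagger,\\
\Delta(u)=\min_{v\in\Wb}\|X(u-v)\|,\qquad V(u)=\sum_{i=1}^n(|u_i|-b)_+^2 .
\end{gather*}
Thus $w^*$ is the centered least squares fit to $\theta$, and $\Pi\theta$ is the residual.

\begin{proposition}[Decomposition of Separation Distance]\label{prop:sep}
Every model satisfies
\[
D(P)^2\asymp\|\Pi\theta\|^2+\Delta(w^*)^2 .
\]
Moreover, $2\lambda_2V(u)\le\Delta(u)^2\le36\,d\,V(u)$ whenever $\one^\T u=0$.
\end{proposition}

Appendix~\ref{app:sep} contains the proof. The first term measures inconsistency with all utility vectors, and the second measures violation of the bound $b$. We control the difficulty of testing the second term by the following graph parameter.

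\begin{definition}[Saturation Number]\label{def:N}
For $t>0$, let $N(t)$ be the maximum of $|\{i:w_i\ge t\}|$ over all $w\in\R^n$ with $\one^\T w=0$, $\min_iw_i\ge-b$ and $\|Xw\|_\infty\le\tau$.
\end{definition}

\noindent\textbf{Test statistics:} We split the comparisons of each pair into two equal batches, discarding one comparison if necessary. In the construction and analysis of tests, $k$ denotes the size of a batch; this affects only constants. For a batch $Z^1,\dots,Z^k$ with average $\hat p$, let
\[
U_j(x)=\binom kj^{-1}\sum_{A\subseteq[k],\,|A|=j}\ \prod_{l\in A}(Z^l-x).
\]
We estimate an analytic function $f$ of the success probability by
\begin{equation}\label{eq:est}
\hat f=\sum_{j=0}^{J}\frac{f^{(j)}(\hat p)}{j!}\,U_j(\hat p)\quad\text{if }\dist(\hat p,I)\le r,
\qquad \hat f=f(1/2)\quad\text{otherwise}.
\end{equation}
Here $J=\lfloor c_0k\rfloor$, and the constants $r,c_0$ are specified in Appendix~\ref{app:est}. Applying \eqref{eq:est} with $f=g$ to the two batches of every pair gives independent estimates $\hat\theta,\hat\theta'$ of $\theta$. Our basic statistics are
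\[
T_1=\langle\Pi\hat\theta,\Pi\hat\theta'\rangle,\qquad T_2=\Delta(X^\dagger\hat\theta)^2 .
\]
They are computed by least squares and by a convex quadratic program, respectively.

\subsection{Upper Bounds on Critical Threshold}

Rejecting $H_0$ when $T_1$ or $T_2$ is large gives our first bound.

\begin{theorem}[Upper Bound for Arbitrary Graphs]\label{thm:general}
Let $F$ be analytic and fix $\eta\in(0,b)$. There is a constant $C$ such that for every connected graph and every $k\ge C\log n$,
\[
\ec^2\le\frac{C}{n^2k}\Big(\sqrt m+N(b-\eta)\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:general}. Since $\sqrt m\le n$ and $N(b-\eta)\le n$, this bound is never of larger order than the bound $1/(nk)$ of \cite[Theorem 3.2]{MS}. On expanders, a finer test reduces the second term.

\begin{theorem}[Upper Bound for Expanders]\label{thm:expander}
Let $F$ be analytic and fix $\eta\in(0,b)$ and $\gamma\in(0,1]$. There is a constant $C$ such that for every $\gamma$-expander and every $k\ge C\log(2d)$,
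\[
\ec^2\le\frac{C}{n^2k}\Big(\sqrt m+\frac{N(b-\eta)}{\ell^3}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:expander}. A single utility can be estimated only to accuracy about $(kd)^{-1/2}$, yet the test must notice when many utilities exceed $b$ by about $(kd\ell^3)^{-1/2}$. For this we use a band-limited function that is at most $1$ inside the permitted range and rises steeply just outside it. We estimate its sum over the agents one frequency at a time. Expansion ensures that the estimates for different agents are weakly correlated on average.

\subsection{Information-Theoretic Lower Bounds}

\begin{theorem}[Lower Bounds on Critical Threshold]\label{thm:lower}
For every connected graph and every $k\ge1$, the following hold.
\begin{enumerate}
\item $\ec^2\ge c\,\sqrt m/(n^2k)$.
\item $\ec^2\ge c\,d^{-6R-5}/(nk\ell^3)$.
\item Fix $\eta>0$ and $\gamma\in(0,1]$. If $F$ is analytic, $\G$ is a $\gamma$-expander and $k\ge\log n$, then $\ec^2\ge c\,N(b+\eta)/(n^2k\ell^3)$.
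\end{enumerate}
\end{theorem}

We prove the theorem in Appendix~\ref{app:lower}. Part 1 is a short calculation that uses the freedom to take $p_{ij}+p_{ji}\ne1$. It needs no Eulerian structure and implies all the bounds in \cite[Proposition 3.5]{MS}. The alternatives in Parts 2 and 3 are themselves GTMs, with many utilities slightly outside $[-b,b]$.

\subsection{Critical Thresholds for Specific Graphs}

Combining the upper and lower bounds gives the following orders.

\begin{corollary}[Order of Critical Threshold]\label{cor:graphs}
Fix $d_0,K\ge1$ and $\gamma\in(0,1]$. In Parts 2--4, let $F$ be analytic.
\begin{enumerate}
\item If $d\le d_0$, then $c/(nk\ell^3)\le\ec^2\le C/(nk)$ for all $k\ge1$.
\item If $\G$ is a $\gamma$-expander with $d\le d_0$, then for all $k\ge1$,
\[
\ec^2\asymp\frac1{nk\min\{k,\log n\}^3}.
\]
\item Let $\G$ be $d$-regular, and let all adjacency eigenvalues except the largest have absolute value at most $\min\{K\sqrt d,(1-\gamma)d\}$. If $b/\tau$ is not an integer and $k\ge C\log n$, then
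\[
\ec^2\asymp\frac1{n^2k}\Big(\sqrt{nd}+\frac{n}{d^{\lfloor b/\tau\rfloor}\log^3n}\Big).
\]
\item If the diameter of $\G$ is less than $b/\tau$ and $k\ge C\log n$, then $\ec^2\asymp\sqrt m/(n^2k)$.
\end{enumerate}
\end{corollary}

For suitable absolute constants $K$ and $\gamma$, a uniformly random $d$-regular graph with $3\le d\le n/2$ satisfies the eigenvalue condition of Part 3 with probability tending to one \cite{Friedman,CGJ,TY}. So Parts 2 and 3 apply to almost all regular graphs of the relevant degrees. For $d=n-1$, Part 3 returns the order $1/(nk)$ found in \cite{MS}.

One may prefer to test whether the data follow any GTM with choice function $F$, however large its utilities. In that case the threshold depends on the graph only through $n$ and $m$.

\begin{proposition}[Unrestricted Utilities]\label{prop:unbounded}
Let $F$ be analytic, and replace $\Wb$ by $\R^n$ in the definitions of $\calM_0$ and $\calM_1(\epsilon)$. Then $\ec^2\asymp\sqrt m/(n^2k)$ for every connected graph and every $k\ge C\log n$.
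\end{proposition}

Both results are proved in Appendix~\ref{app:cor}. On graphs of bounded degree, Proposition~\ref{prop:unbounded} gives the order $1/(n^{3/2}k)$. The larger order in Corollary~\ref{cor:graphs} is therefore caused by the bound on the utilities.

\section{Conclusion}

We determined the critical threshold for testing GTMs up to logarithmic factors on all connected graphs of bounded degree. For analytic choice functions, we determined it up to constants on bounded-degree expanders and on the other families in Corollary~\ref{cor:graphs}. The bounds come from treating inconsistency and violation of the utility bound separately.

Several questions remain open. We do not know the correct power of $\ell$ on the cycle or the toroidal grid. For graphs of large degree and poor expansion, Theorem~\ref{thm:general} need not match our lower bounds. Our exact results for growing degree also assume $k\gtrsim\log n$, and none of our improved upper bounds covers nonanalytic choice functions.

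\appendix

\section{Proof of Proposition~\ref{prop:sep} and Intermediate Lemmata}

\textbf{Additional notation:} We write $\bar w=\one^\T w/n$ for $w\in\R^n$. Between vertices, $\dist$ is the graph distance; a ball of integer radius $j\ge0$ has at most $(2d)^j$ vertices. A real random variable $Y$ is $\sigma^2$-sub-Gaussian if $\E e^{tY}\le e^{\sigma^2t^2/2}$ for all real $t$. For complex variables, $\cov(Y,Y')=\E[Y\overline{Y'}]-\E Y\,\overline{\E Y'}$ and $\var(Y)=\cov(Y,Y)$.

\subsection{Proof of Proposition~\ref{prop:sep}}\label{app:sep}

For $v\in\Wb$, all entries of $\theta$ and $Xv$ lie in $[-2b,2b]$, where $c\le F'\le C$. Hence
\[
\|P-\sF(v)\|_\Fr^2\asymp\|\theta-Xv\|^2=\|\Pi\theta\|^2+\|X(w^*-v)\|^2 .
\]
Minimizing over $v$ proves the first claim.

Let $\one^\T u=0$. Every $v\in\Wb$ satisfies $\|X(u-v)\|^2\ge2\lambda_2\|u-v\|^2\ge2\lambda_2V(u)$. For the other direction, let $v$ be $u$ clipped to $[-b,b]^n$. Then $\|u-v\|^2=V(u)$ and $n\bar v^2\le V(u)$. By symmetry, assume $\bar v\ge0$. With $\lambda=\bar v/(b+\bar v)$, the vector $v'=(1-\lambda)v-\lambda b\one$ lies in $\Wb$, and $\|v'-v\|_\infty\le2b\lambda\le2\bar v$. Thus $\|u-v'\|^2\le9V(u)$, and $\|X\|^2\le4d$ finishes the proof. \qed

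\subsection{The Bias-Corrected Estimator}\label{app:est}

Let $F$ be analytic. By the inverse function theorem and compactness, there is $r\in(0,1]$ such that $g$ extends holomorphically to a neighborhood of the convex set $\mathcal U=\{z\in\mathbb C:\dist(z,I)\le4r\}$. The extension is real on $\mathcal U\cap\R$ and $C$-Lipschitz on $\mathcal U$. Choose $c_0>0$ with $2\sqrt{c_0}\le r$ and $c_0\log(1/r)\le r^2$. For real $t$, let $f_t=e^{\ii tg}$.

\begin{lemma}[Bias and Fluctuations]\label{lem:est}
Let $Z^1,\dots,Z^k$ be independent Bernoulli$(p)$ variables with $p\in I$. The estimators \eqref{eq:est} have the following properties.
\begin{enumerate}
\item $|\E\hat g-g(p)|\le Ce^{-ck}$, and $\hat g-\E\hat g$ is $(C/k)$-sub-Gaussian.
\item There is $c_1>0$ such that for $|t|\le c_1k$,
\[
|\E\hat f_t-f_t(p)|\le C|t|e^{-ck},\qquad \var(\hat f_t)\le C\frac{t^2}{k}e^{Ct^2/k}.
\]
\end{enumerate}
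\end{lemma}

\begin{proof}
\textbf{A deterministic bound:} The numbers $x_l=Z^l-\hat p$ satisfy $\sum_lx_l=0$ and $\sum_lx_l^2\le k/4$. Since $|1+zx_l|^2\le\exp(2x_l\operatorname{Re}z+|z|^2x_l^2)$, we have $|\prod_l(1+zx_l)|\le e^{k|z|^2/8}$. The coefficient of $z^j$ in this product is $\binom kjU_j(\hat p)$. Cauchy's estimate on $|z|^2=4j/k$ and the inequality $\binom kj\ge(k/j)^j$ give
\[
|U_j(\hat p)|\le\Big(\frac{ej}{4k}\Big)^{j/2}\le\Big(\frac jk\Big)^{j/2},\qquad 1\le j\le k.
\]
Let $f$ be holomorphic near $\mathcal U$. If $\dist(\hat p,I)\le r$, Cauchy's estimate for $f$ then yields
\begin{equation}\label{eq:det}
|\hat f-f(\hat p)|\le\sum_{j=1}^J2^{-j}\max_{|z-\hat p|=2\sqrt{j/k}}|f(z)-f(\hat p)|,
\end{equation}
where all the circles have radius at most $r$.

\textbf{Bounding bias:} We claim that
\begin{equation}\label{eq:bias}
|\E\hat f-f(p)|\le CBe^{-ck},\qquad B=\sup_{\mathcal U}|f-f(1/2)|.
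\end{equation}
The estimator is linear in $f$ and exact on constants, so assume $f(1/2)=0$. Let $G$ be the Taylor polynomial of $f$ at $p$ of degree $J$. Its $j$th coefficient is at most $B(4r)^{-j}$ in modulus. Because $U_j'=-jU_{j-1}$, the sum
\[
\tilde G=\sum_{j=0}^J\frac{G^{(j)}(x)}{j!}U_j(x)
\]
has zero derivative in $x$, and so does not depend on $x$. At $x=p$ we have $|U_j(p)|\le1$, and $\E U_j(p)=0$ for $j\ge1$. Therefore $\E\tilde G=f(p)$ and $|\tilde G|\le2Br^{-J}\le2Be^{kr^2}$.

On the disc $|z-p|\le2r$ we have $|f-G|\le B2^{-J}$. If $|\hat p-p|\le r$, then taking $x=\hat p$ shows that $\tilde G=\hat G$, and \eqref{eq:det} applied to $f-G$ gives $|\hat f-\tilde G|\le3B2^{-J}$. The event $|\hat p-p|>r$ has probability at most $2e^{-2kr^2}$ by Hoeffding's inequality, and $|\hat f|\le3B$ always holds by \eqref{eq:det}. Hence $\E|\hat f-\tilde G|\le3B2^{-J}+10Be^{-kr^2}$, which proves \eqref{eq:bias}.

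\textbf{Part 1:} The bias bound is \eqref{eq:bias}. By \eqref{eq:det}, $|\hat g-g(p)|\le C(|\hat p-p|+k^{-1/2})$. This also holds in the second case of \eqref{eq:est}, where $|\hat p-p|>r$. Hoeffding's inequality now gives the sub-Gaussian bound.

\textbf{Part 2:} For $z\in\mathcal U$ and real $x\in\mathcal U$,
\[
|f_t(z)-f_t(x)|\le C|t||z-x|\,e^{C|t||z-x|}.
\]
So $B\le C|t|e^{C|t|}$, and \eqref{eq:bias} gives the bias bound if $c_1$ is small. Next use $C|t|\sqrt{j/k}\le j/2+C^2t^2/(2k)$ in \eqref{eq:det}. The series $\sum_j\sqrt j\,2^{-j}e^{j/2}$ converges, and $f_t$ is $C|t|$-Lipschitz on $\mathcal U\cap\R$. Thus, in both cases of \eqref{eq:est},
\[
|\hat f_t-f_t(p)|\le C|t||\hat p-p|+C|t|k^{-1/2}e^{Ct^2/k}.
\]
Squaring and taking expectations bounds the variance.
\end{proof}

\subsection{Saturation Number and Covering}

If $P\in\calM_0$, then $\theta=Xw^*$ and $w^*\in\Wb$. Both $w^*$ and $-w^*$ are then admissible in Definition~\ref{def:N}, so
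\begin{equation}\label{eq:near}
|\{i:|w_i^*|\ge b-\eta\}|\le2N(b-\eta).
\end{equation}

\begin{lemma}[Small Net]\label{lem:net}
There is a set $S_0\subseteq[n]$ with $|S_0|\le2N(b)+1$ such that every vertex is within distance $2R$ of $S_0$. In particular, $n\le(2d)^{2R}(2N(b)+1)$.
\end{lemma}

\begin{proof}
Let $S_0$ be a maximal set with pairwise distances at least $2R$. Maximality gives the covering property, and we may assume $|S_0|\ge2$. The balls of radius $R-1$ around the points of $S_0$ are disjoint. Let $S$ consist of the $\lfloor|S_0|/2\rfloor$ points with the smallest balls; these balls cover at most $n/2$ vertices. The vector $w_i=\max\{-b,\,b-\tau\dist(i,S)\}$ equals $b$ on $S$ and $-b$ outside these balls, so $\bar w\le0$. Then $w-\bar w\one$ is admissible in Definition~\ref{def:N}, and $N(b)\ge|S|$.
\end{proof}

\section{Proofs of Upper Bounds on Critical Threshold}

\subsection{Preliminaries}

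We say that a statistic $T$ \emph{certifies} a function $\Phi(P)\ge0$ \emph{at level} $s$ if
\begin{enumerate}
\item[(i)] $\P_P(T\le Cs)\ge0.95$ for every $P\in\calM_0$, and
\item[(ii)] $\P_P\big(\Phi(P)\le C(T_++s)\big)\ge0.95$ for every model $P$.
\end{enumerate}
Suppose that $D(P)^2$ is at most a constant times the sum of at most three functions, each certified at level $s$. Reject $H_0$ when one of the statistics exceeds its threshold in (i). Both error probabilities are at most $0.15$ once $n^2\epsilon^2$ exceeds a large constant times $s$. Hence $n^2\ec^2\le Cs$.

Let $\xi=\hat\theta-\E\hat\theta$. By Lemma~\ref{lem:est}, $\xi$ has independent $(C/k)$-sub-Gaussian entries, and $\|\E\hat\theta-\theta\|^2\le Cme^{-c_2k}$ for a constant $c_2>0$. Put
\[
s_0=\frac{\sqrt m}k+me^{-c_2k}.
\]

\begin{lemma}[Residual and Convex Statistics]\label{lem:basic}
Let $F$ be analytic.
\begin{enumerate}
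\item $T_1$ certifies $\|\Pi\theta\|^2$ at level $s_0$, and (i) holds for every model with $\Pi\theta=0$.
\item If $\Lambda:\R^m\to[0,\infty)$ is convex and $C$-Lipschitz, then $T=\Lambda(\hat\theta)^2$ satisfies (ii) for $\Phi=\Lambda(\theta)^2$ at level $s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu=\Pi\,\E\hat\theta$ and $\xi'=\hat\theta'-\E\hat\theta$. Then $T_1=\|\mu\|^2+\langle\mu,\xi+\xi'\rangle+\xi^\T\Pi\xi'$. Since $\|\Pi\|_\Fr^2\le m$, we get $\E T_1=\|\mu\|^2$ and $\var(T_1)\le C\|\mu\|^2/k+Cm/k^2$. By Chebyshev's inequality, with probability at least $0.95$,
\[
\big|T_1-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+C\sqrt m/k .
\]
Part 1 follows because $\|\mu-\Pi\theta\|^2\le Cs_0$.

For Part 2, let $v$ be a subgradient of $\Lambda$ at $\theta$. It is deterministic and $\|v\|\le C$. We have $\Lambda(\theta)\le\Lambda(\hat\theta)+|\langle v,\hat\theta-\theta\rangle|$ and $\E\langle v,\hat\theta-\theta\rangle^2\le Cs_0$. Now apply Markov's inequality.
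\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $N=N(b-\eta)$ and $s=(\sqrt m+N)/k$. Since $m\le n^2$ and $k\ge C\log n$, we have $s_0\le Cs$. The map $z\mapsto\Delta(X^\dagger z)$ is the distance from $XX^\dagger z$ to the convex set $X\Wb$, so it is convex and $1$-Lipschitz. By Proposition~\ref{prop:sep} and Lemma~\ref{lem:basic}, it remains to prove (i) for $T_2$ at level $s$.

Let $P\in\calM_0$ and $S=S_0\cup\{i:|w^*_i|\ge b-\eta\}$. By \eqref{eq:near} and Lemma~\ref{lem:net}, $|S|\le4N+1$. Consider the subspace
\[
\mathcal Y=\{y\in\R^n:\ \one^\T y=0,\ y_i=0\text{ for }i\in S\},
\]
and let $y\in\mathcal Y$ be the vector for which $Xy$ is the orthogonal projection of $\xi$ onto $X\mathcal Y$. The subspace $X\mathcal Y$ has codimension at most $|S|$ in the range of $X$. Therefore
\begin{equation}\label{eq:codim}
\E\|XX^\dagger\xi-Xy\|^2\le C|S|/k\le Cs .
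\end{equation}
The Cauchy-Schwarz inequality along a shortest path from $i$ to $S_0$ gives $|y_i|\le\sqrt{2R}\,\|Xy\|\le\sqrt{2R}\,\|\xi\|$, whatever the vector $\xi$. So $y_i$ is a linear functional of $\xi$ with norm at most $\sqrt{2R}$, and it is $(C/k)$-sub-Gaussian. It follows that $\P(\|y\|_\infty>\eta)\le2ne^{-ck}\le0.01$.

When $\|y\|_\infty\le\eta$, the definition of $S$ ensures that $w^*+y\in\Wb$. In that case
\[
\sqrt{T_2}\le\|X(X^\dagger\hat\theta-w^*-y)\|\le\|\E\hat\theta-\theta\|+\|XX^\dagger\xi-Xy\| .
\]
Property (i) follows from \eqref{eq:codim} and Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:expander}}\label{app:expander}

Assume $k\ge C_0\log(2d)$ for a large constant $C_0$. Set
\[
q=2R,\qquad N=N(b-\eta),\qquad N_1=N+\sqrt m,\qquad s=\frac1k\Big(\sqrt m+\frac N{\ell^3}\Big).
\]
We will use the estimates
\begin{equation}\label{eq:N1}
nd^{-q}\le CN_1,\qquad n^{1/2+1/(8q)}\le CN_1,\qquad \frac{N_1}{k\ell^3}\le Cs,\qquad s_0\le Cs .
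\end{equation}
The first follows from Lemma~\ref{lem:net}. The second follows from the first if $d\le n^{1/(4q)}$, and from $m=\operatorname{tr}L\ge(n-1)\gamma d$ otherwise. The third holds because $\ell\ge\log2$. The last follows from $me^{-c_2k}\le nde^{-c_2k}\le Cnd^{-q}k^{-4}$.

Let $h=\sqrt{\ell/(kd)}$. Write $V(w^*)=V_1+V_2$, where $V_1$ collects the terms with $|w_i^*|-b\le h$ and $V_2$ collects the others. By Proposition~\ref{prop:sep} and Lemma~\ref{lem:basic}, it suffices to certify $dV_1$ and $dV_2$ at level $s$.

\medskip\noindent\textbf{Large violations:} Let $\Lambda(z)$ be $\sqrt d$ times the Euclidean distance from $X^\dagger z$ to the cube $[-b-h/2,\,b+h/2]^n$, and let $T_3=\Lambda(\hat\theta)^2$. Since $\|X^\dagger\|^2\le1/(2\gamma d)$, the convex function $\Lambda$ is $C$-Lipschitz. Also $dV_2\le4\Lambda(\theta)^2$, so Lemma~\ref{lem:basic} gives (ii).

For (i), let $P\in\calM_0$. The entries of $\zeta=X^\dagger\xi$ are $C/(kd)$-sub-Gaussian. Integrating their tails gives $\E(|\zeta_i|-x)_+^2\le C(kd)^{-1}e^{-ckdx^2}$ for $x\ge0$. Use $x=h/2$ for the vertices counted in \eqref{eq:near}, and $x=\eta$ for the others. By \eqref{eq:N1},
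\[
\E\Lambda(\theta+\xi)^2\le\frac Ck\big(Ne^{-c\ell}+ne^{-ckd}\big)\le\frac{C(N+nd^{-q})}{k\ell^3}\le Cs .
\]
Since $\Lambda(\hat\theta)\le\Lambda(\theta+\xi)+C\sqrt{s_0}$, Markov's inequality gives (i).

\medskip\noindent\textbf{Small violations:} For a small constant $a\in(0,1]$, to be chosen below, set
\[
A=a\ell,\qquad\Omega=a\sqrt{kd\ell},\qquad
\psi(x)=\bigg(\sum_{j\ge0}\frac{(x(2A-x))^j}{(2j+1)!}\bigg)^{2q}.
\]
Note that $\Omega h=A$. The series equals $\sinh(\sqrt z)/\sqrt z$ at $z=x(2A-x)$. On the real line, $\psi$ is nonnegative and symmetric about $A$. For $x\le0$ we have $z\le-x^2$, and the series equals $\sin(\sqrt{|z|})/\sqrt{|z|}$. For $0\le x\le A$ we have $Ax\le z\le A^2$, and the series lies between $\max\{1,z/6\}$ and $e^A$. Hence
\begin{equation}\label{eq:psi}
\psi(x)\le\min\{1,|x|^{-2q}\}\quad(x\le0),\qquad
\frac{A^2x^2}{36}\le\psi(x)\le e^{2qA}\quad(0\le x\le A).
\end{equation}
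In particular, $\psi$ is bounded on $\R$ and $\int\psi\le2Ae^{2qA}+4$. It is also entire, with $|\psi(x)|\le e^{2q(|x|+A)}$ for complex $x$. By the Paley-Wiener theorem, its Fourier transform vanishes outside $[-2q,2q]$. Thus
\begin{equation}\label{eq:PW}
\psi(x)=\int_{-2q}^{2q}\tilde\psi(t)e^{\ii tx}\,\mathrm dt,\qquad
\int_{-2q}^{2q}|\tilde\psi(t)|\,\mathrm dt\le\frac{4q}{2\pi}\int\psi\le Ce^{3qA}.
\end{equation}
Define
\[
\Psi=\sum_{i=1}^n\Big[\psi\big(\Omega(w_i^*-b)\big)+\psi\big(\Omega(-w_i^*-b)\big)\Big].
\]
By \eqref{eq:psi} and \eqref{eq:near},
\begin{equation}\label{eq:Psi}
dV_1\le\frac{36\,\Psi}{a^4k\ell^3}\quad\text{for every }P,\qquad
\Psi\le2N+2n(\Omega\eta)^{-2q}\quad\text{for }P\in\calM_0 .
\end{equation}
To estimate $\Psi$ we use the next lemma, which is proved in Appendix~\ref{app:char}.

\begin{lemma}[Estimating Exponential Sums]\label{lem:char}
If $a$ is small enough and $C_0$ is large enough, there are statistics $Y(t)$, continuous in $t$, such that for every model and every $|t|\le2q\Omega$,
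\[
\E\Big|Y(t)-\sum_{i=1}^ne^{\ii tw_i^*}\Big|\le Cnd^{-q}e^{-ck}+C\sqrt{n\ell^3}\,e^{Ca\ell}.
\]
Here $c$ and $C$ do not depend on $a$.
\end{lemma}

Let
\[
\hat\Psi=\operatorname{Re}\int_{-2q}^{2q}\tilde\psi(t)\,e^{-\ii t\Omega b}\big(Y(t\Omega)+Y(-t\Omega)\big)\,\mathrm dt,
\qquad T_4=\frac{\hat\Psi}{k\ell^3}.
\]
By \eqref{eq:PW} and Lemma~\ref{lem:char},
\[
\E|\hat\Psi-\Psi|\le Ce^{3qa\ell}\Big(nd^{-q}e^{-ck}+\sqrt{n\ell^3}\,e^{Ca\ell}\Big).
\]
Because $\ell\le k$ and $\ell\le\log n$, we can fix $a$ so small that the right side is at most $C(nd^{-q}+n^{1/2+1/(8q)})\le CN_1$. With $a$ fixed, $\Omega^2\ge cd$, so the second bound in \eqref{eq:Psi} is also at most $CN_1$. Markov's inequality, \eqref{eq:Psi} and \eqref{eq:N1} now show that $T_4$ certifies $dV_1$ at level $s$. The test based on $T_1,T_3,T_4$ proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:char}}\label{app:char}

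\textbf{A truncated inverse:} The matrix $W=I_n-L/(2d)$ is symmetric and doubly stochastic, and its eigenvalues on $\one^\perp$ lie in $[0,1-\gamma/2]$. Let
\[
H=(I_n-W^k)X^\dagger=\frac1{4d}\sum_{j=0}^{k-1}W^jX^\T,
\]
and index the columns of $H$ by $\alpha\in\calE$. We claim that
\begin{equation}\label{eq:H}
\sum_\alpha H_{i\alpha}^2\le\frac Cd,\qquad\sum_\alpha|H_{i\alpha}|\le C\ell,\qquad\sum_i|H_{i\alpha}|\le\frac{C\ell}d .
\end{equation}
The first bound follows from $\|H\|\le\|X^\dagger\|$. For the others, note that
\[
\sum_{j<k}\|W^j\be_i-\one/n\|_1\le\sum_{j<k}\min\{2,\sqrt n\,e^{-\gamma j/2}\}\le C\ell .
\]
The second bound follows because $\|Xy\|_1\le2d\|y-\one/n\|_1$ for every $y$. The third follows because every column of $X^\T$ is a difference of two basis vectors.

Let $u=H\theta=w^*-W^kw^*$. Since $\|w^*\|^2\le m\tau^2/(2\gamma d)\le Cn$, we have
\begin{equation}\label{eq:trunc}
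\|u-w^*\|_1\le\sqrt n\,\|W^kw^*\|\le Cne^{-\gamma k/2}.
\end{equation}

\noindent\textbf{The estimator:} Fix $t$ with $|t|\le2q\Omega\le2qak\sqrt d$. Let $Y_{i\alpha}$ be the estimator \eqref{eq:est} of $f_{tH_{i\alpha}}$, computed from the first batch of the pair $\alpha$. Set
\[
Y_i=\prod_{\alpha\in\calE}Y_{i\alpha},\qquad Y(t)=\sum_{i=1}^nY_i .
\]
By \eqref{eq:H}, $|tH_{i\alpha}|\le Cak\le c_1k$ for small $a$, so Lemma~\ref{lem:est} applies to every factor. Factors belonging to different pairs are independent.

\medskip\noindent\textbf{Bounding bias:} Let $\beta_{i\alpha}=|\E Y_{i\alpha}-e^{\ii tH_{i\alpha}\theta_\alpha}|$. By Lemma~\ref{lem:est} and \eqref{eq:H}, for large $C_0$,
\begin{equation}\label{eq:beta}
\sum_\alpha\beta_{i\alpha}\le C|t|\ell e^{-ck}\le C\sqrt d\,k^2e^{-ck}\le Cd^{-q}e^{-ck/2}.
\end{equation}
Hence $|\E Y_i-e^{\ii tu_i}|\le\exp(\sum_\alpha\beta_{i\alpha})-1\le Cd^{-q}e^{-ck/2}$. By \eqref{eq:trunc},
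\[
\sum_i|e^{\ii tu_i}-e^{\ii tw_i^*}|\le C|t|ne^{-\gamma k/2}\le Cnd^{-q}e^{-\gamma k/4}.
\]
So the bias of $Y(t)$ is bounded by the first term in the lemma.

\medskip\noindent\textbf{Bounding variance:} Let $x_{i\alpha}=t^2H_{i\alpha}^2/k$. By \eqref{eq:H}, $\sum_\alpha x_{i\alpha}\le Ca^2\ell$. Fix agents $i,j$, possibly equal, and write $\mu_\alpha=\E Y_{i\alpha}\,\overline{\E Y_{j\alpha}}$ and $\kappa_\alpha=\cov(Y_{i\alpha},Y_{j\alpha})$. Lemma~\ref{lem:est} and the Cauchy-Schwarz inequality give
\[
|\kappa_\alpha|\le C\sqrt{x_{i\alpha}x_{j\alpha}}\,e^{C(x_{i\alpha}+x_{j\alpha})}.
\]
In particular $1+|\kappa_\alpha|\le e^{C(x_{i\alpha}+x_{j\alpha})}$, with a larger $C$. Also $\prod_\alpha\max\{1,|\mu_\alpha|\}\le C$ by \eqref{eq:beta}. By independence and telescoping,
\begin{align*}
|\cov(Y_i,Y_j)|&=\Big|\prod_\alpha(\mu_\alpha+\kappa_\alpha)-\prod_\alpha\mu_\alpha\Big|
\le\Big(\sum_\alpha|\kappa_\alpha|\Big)\prod_\alpha\big[\max\{1,|\mu_\alpha|\}(1+|\kappa_\alpha|)\big]\\
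&\le Ce^{Ca^2\ell}\,\frac{t^2}k\sum_\alpha|H_{i\alpha}||H_{j\alpha}| .
\end{align*}
Sum over $i$ and $j$, and use $t^2/k\le Cd\ell$ together with \eqref{eq:H}. This gives
\[
\var(Y(t))\le Ce^{Ca^2\ell}\cdot d\ell\cdot n\ell\cdot\frac\ell d=Cn\ell^3e^{Ca^2\ell},
\]
whose square root is bounded by the second term in the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the standard reduction to two mixtures \cite{IS}. Suppose that two random models lie in $\calM_0$ and in $\calM_1(\epsilon)$, respectively, each with probability at least $0.9$. If the resulting laws of the data are within total variation (TV) distance $0.2$, then $\mathcal R(\epsilon)\ge1-0.2-0.1-0.1>1/2$. Since $\mathcal R$ is nonincreasing, $\ec\ge\epsilon$.

\subsection{Proof of Part 1}\label{app:part1}

Under the null, take $\sF(0)$. Under the alternative, take $p_{ij}=p_{ji}=1/2\pm\omega$, with an independent uniform sign on each of the $m/2$ undirected edges. Since $F(x)+F(-x)=1$, each of these models satisfies $\|P-\sF(w)\|_\Fr^2\ge m\omega^2$ for all $w\in\R^n$. Each undirected edge carries $2k$ observations, so the $\chi^2$-divergence of the mixture from the null satisfies
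\[
1+\chi^2=\Big[\tfrac12(1+4\omega^2)^{2k}+\tfrac12(1-4\omega^2)^{2k}\Big]^{m/2}
\le\cosh(8k\omega^2)^{m/2}\le e^{16mk^2\omega^4}.
\]
Take $\omega^2=c/(k\sqrt m)$ with $c$ small. Then Assumption~\ref{as:range} holds, and the TV distance is at most $\sqrt{\chi^2}\le0.2$. Hence $n^2\ec^2\ge c\sqrt m/k$. \qed

\subsection{Moment-Matching Priors}

The first lemma is from \cite{JN}, in the form stated in \cite[Eq.~(6.5)]{BCG}. We include a short proof.

\begin{lemma}[One-Sided Moment Matching]\label{lem:priors}
Let $M>0$, let $Q\ge1$ be an integer, and let $x=M/(4Q^2)$. There are probability measures $\nu_0$ on $[-M,0]$ and $\nu_1$ on $[-M,0]\cup\{x\}$ with the same first $Q$ moments and with $\nu_1(\{x\})\ge1/2$.
\end{lemma}

\begin{proof}
Let $\mathsf T_Q$ be the Chebyshev polynomial of degree $Q$, and let $y_0<\dots<y_Q$ be the points of $[-M,0]$ at which $\mathsf T_Q(1+2y/M)$ alternates between $\pm1$. Lagrange interpolation gives weights $\pi_j$ with $G(x)=\sum_j\pi_jG(y_j)$ for every polynomial $G$ of degree at most $Q$. The weights sum to $1$ and alternate in sign. Hence
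\[
\sum_j|\pi_j|=\mathsf T_Q\Big(1+\frac1{2Q^2}\Big)\le\mathsf T_Q(\cosh(1/Q))=\cosh1<3 .
\]
Consider the measure with mass $(\pi_j)_+$ at each $y_j$, and the measure with mass $1$ at $x$ and mass $(-\pi_j)_+$ at each $y_j$. Their moments agree up to order $Q$, and their common total mass is $(1+\sum_j|\pi_j|)/2<2$. Normalizing them gives $\nu_0$ and $\nu_1$.
\end{proof}

\begin{lemma}[Indistinguishable Mixtures]\label{lem:TV}
Let $S\subseteq[n]$, and let $P(y)$, $y\in[-M,M]^S$, be a family of models in which $y_v$ affects only the pairs containing $v$. Suppose that, with the other coordinates fixed, each $p_{ij}$ extends holomorphically in $y_v$ to a neighborhood of $|y_v|\le2M$, and that $\operatorname{Re}p_{ij}\in[\delta/2,1-\delta/2]$ and $|\operatorname{Im}p_{ij}|\le CM$ on this disc. Then the laws of the data under $y\sim\nu_0^{\otimes S}$ and $y\sim\nu_1^{\otimes S}$ are within TV distance $n2^{-Q}e^{CkdM^2}$. They are equal if the $p_{ij}$ are affine in each $y_v$ and $Q\ge2kd$.
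\end{lemma}

\begin{proof}
Change the prior of one coordinate $y_v$ at a time, and condition on the other coordinates. At most $2kd$ observations depend on $y_v$. Let $\rho(y_v)$ be the vector of their joint probabilities. For $|y_v|\le2M$, the inequality $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ gives $|p_{ij}|+|1-p_{ij}|\le1+CM^2$. Thus $\|\rho(y_v)\|_1\le e^{CkdM^2}$. By Cauchy's formula, the $j$th Taylor coefficient of $\rho$ at $0$ has $\|\cdot\|_1$-norm at most $(2M)^{-j}e^{CkdM^2}$. The terms with $j\le Q$ cancel between the two priors, so
\[
\frac12\Big\|\int\rho\,\mathrm d\nu_0-\int\rho\,\mathrm d\nu_1\Big\|_1\le\sum_{j>Q}2^{-j}e^{CkdM^2}=2^{-Q}e^{CkdM^2}.
\]
Summing over the at most $n$ steps proves the bound. In the affine case, $\rho$ is a polynomial of degree at most $2kd$, and all terms cancel.
\end{proof}

In the rest of this appendix, $M=c_*\sqrt{\ell/(kd)}\le c_*$ for a sufficiently small constant $c_*$, and $x=M/(4Q^2)$. Then $e^{CkdM^2}\le n$. So the TV distance in Lemma~\ref{lem:TV} is at most $1/n$ when $Q=\lceil5\log n\rceil$.

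\subsection{Proof of Part 2}

We may assume that $n/(2d)^{6R}$ exceeds a large constant, since otherwise the claim follows from Part 1. Take $Q=\min\{2kd,\lceil5\log n\rceil\}\le Cd\ell$.

\medskip\noindent\textbf{Construction:} Let $\mathcal A$ be a maximal set of vertices with pairwise distances at least $6R$. Then $|\mathcal A|\ge n/(2d)^{6R}$. Since $\G$ is connected and $|\mathcal A|\ge2$, each $v\in\mathcal A$ has a vertex $v'$ at distance exactly $2R$. All the vertices $v,v'$, for $v\in\mathcal A$, are at pairwise distances at least $2R$.

Let $\beta=\max_{[-2b,2b]}F'$, $b'=b-x/(3\beta)$ and $\sigma=b'/R\le\tau/2$. For a vertex $v$, define the vector $h_v$ by $h_v(i)=(b'-\sigma\dist(i,v))_+$. It is supported within distance $R-1$ of $v$. Hence no edge meets the supports of two of the vectors $h_v,h_{v'}$, $v\in\mathcal A$. For $|y|\le M$, let
\[
\varphi(y)=g(F(\sigma)+y)-\sigma .
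\]
This function is increasing, with $\varphi(0)=0$, $|\varphi|\le CM$ and $\varphi(x)\ge x/\beta$. Put
\[
z_v(y)=h_v-h_{v'}+\varphi(y)\be_v,\qquad z_v^0=\int z_v(y)\,\mathrm d\nu_0(y),\qquad\mu_v=\one^\T z_v^0 .
\]
Let $v_0\in\mathcal A$ maximize $|\mu_v|$, and let $S=\mathcal A\setminus\{v_0\}$. Choose signs $s_v\in\{\pm1\}$ for $v\in S$ one at a time, so that each term $s_v\mu_v$ opposes the current partial sum. Then $|\sum_{v\in S}s_v\mu_v|\le|\mu_{v_0}|$, so some $s_{v_0}\in[-1,1]$ makes $\sum_{v\in\mathcal A}s_v\mu_v=0$. Define
\[
w=s_{v_0}z_{v_0}^0+\sum_{v\in S}s_vz_v(y_v),\qquad P(y)=\sF(w).
\]
We have $\|Xw\|_\infty\le\tau/2+CM\le\tau$, so Assumption~\ref{as:range} holds. Every neighbor $j$ of $v\in S$ satisfies $w_v-w_j=s_v(\sigma+\varphi(y_v))$. The pairs containing $v$ therefore have probability $F(\sigma)+y_v$ or $1-F(\sigma)-y_v$. These are affine in $y_v$, so Lemma~\ref{lem:TV} applies. For either value of $Q$, it bounds the TV distance by $1/n$.

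\medskip\noindent\textbf{The null prior:} Under $\nu_0^{\otimes S}$, we have $\|w\|_\infty\le b'$, $\E\bar w=0$ and $\var(\bar w)\le CM^2/n$. By Chebyshev's inequality,
\[
\P\big(|\bar w|>x/(3\beta)\big)\le CQ^4/n\le0.1,
\]
because $Q\le\lceil5\log n\rceil$ and $n$ is large. Outside this event, $w-\bar w\one\in\Wb$, and so $P(y)\in\calM_0$.

\medskip\noindent\textbf{Bounding separation:} Under $\nu_1^{\otimes S}$, Hoeffding's inequality shows that at least $|S|/4$ vertices $v\in S$ have $y_v=x$, with probability at least $1-e^{-|S|/8}\ge0.9$. For these vertices,
\[
|w_v-w_{v'}|=2b'+\varphi(x)\ge2b+x/(3\beta).
\]
Every $u\in\Wb$ has $|u_v-u_{v'}|\le2b$. So the $2R$ edges of a shortest path from $v$ to $v'$ contribute at least $x^2/(18R\beta^2)$ to $\|X(w-u)\|^2$. These paths are disjoint for different $v$. By Proposition~\ref{prop:sep},
\[
D(P(y))^2\ge c|S|x^2\ge c\,\frac n{d^{6R}}\cdot\frac\ell{kd}\cdot\frac1{(d\ell)^4}=\frac{cn}{d^{6R+5}k\ell^3}.
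\]
The reduction to two mixtures completes the proof. \qed

\subsection{Proof of Part 3}

Here $\ell=\log n$. By Part 1, we may assume that $N=N(b+\eta)$, and hence $n$, exceeds a large constant. Take $Q=\lceil5\log n\rceil$ and $b'=b-x/2$.

Let $w^0$ attain the maximum in the definition of $N$, and let $S=\{i:w^0_i\ge b+\eta\}$. The vector $z$ with entries $z_i=\min\{1,w_i^0/(b+\eta)\}$ has $\bar z\le0$ and satisfies
\[
z\in[-1,1]^n,\qquad z_i=1\ \text{ for }i\in S,\qquad\|Xz\|_\infty\le\tau/(b+\eta).
\]
Replacing $z$ by a convex combination of $z$ and $\one$ preserves the displayed properties and lets $\bar z$ take any value in $[0,1]$. We choose $\bar z=-\frac N{nb'}\int y\,\mathrm d\nu_0(y)$, which lies in $[0,M/b']\subseteq[0,1]$. Define
\[
w=b'z+\sum_{v\in S}y_v\be_v,\qquad P(y)=\sF(w).
\]
For small $c_*$ we have $\tau b/(b+\eta)+3M\le\tau$, so Assumption~\ref{as:range} holds. Since $F$ is holomorphic on a complex neighborhood of $[-\tau,\tau]$, the hypotheses of Lemma~\ref{lem:TV} also hold for small $c_*$. The TV distance is thus at most $1/n$.

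The two priors have the same mean. Under both, therefore, $\E\bar w=0$ and $\var(\bar w)\le M^2/n$, so that $\P(|\bar w|>x/4)\le256Q^4/n\le0.05$. Under $\nu_0^{\otimes S}$ we have $\|w\|_\infty\le b'$, and so $P(y)\in\calM_0$ with probability at least $0.95$. Under $\nu_1^{\otimes S}$, with probability at least $0.9$, we have $|\bar w|\le x/4$ and at least $N/4$ vertices have $y_v=x$. These vertices satisfy $w_v^*=w_v-\bar w\ge b+x/4$. Proposition~\ref{prop:sep} then gives
\[
D(P(y))^2\ge c\lambda_2V(w^*)\ge c\,dNx^2\ge\frac{cN}{k\log^3n}.
\]
The reduction to two mixtures completes the proof. \qed

\section{Proofs of Corollary~\ref{cor:graphs} and Proposition~\ref{prop:unbounded}}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:graphs}}

\textbf{Part 1:} The lower bound is Part 2 of Theorem~\ref{thm:lower}. The upper bound is that of \cite{MS}, and it has a direct proof for bounded degree and all $k\ge1$. The matrix $\hat P$ of empirical frequencies satisfies $\E|D(\hat P)-D(P)|^2\le\E\|\hat P-P\|_\Fr^2\le m/(4k)$. So $D(\hat P)^2$ certifies $D(P)^2$ at level $m/k\le d_0n/k$.

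\medskip\noindent\textbf{Part 2:} If $k\ge C\log(2d_0)$, apply Theorem~\ref{thm:expander} with $\eta=b/2$, using $N(b-\eta)\le n$ and $\sqrt m\le Cn/\log^3n$. For smaller $k$ we have $\ell\le C$, and the upper bound of Part 1 suffices. The lower bound is that of Part 1.

\medskip\noindent\textbf{Part 3:} The graph is a $\gamma$-expander with $m=nd$. Let $j=\lfloor b/\tau\rfloor$, and choose $\eta>0$ with $j\tau<b-2\eta$ and $b+2\eta<(j+1)\tau$. By Theorem~\ref{thm:expander} and Parts 1 and 3 of Theorem~\ref{thm:lower}, it suffices to prove
\[
N(b-\eta)\le Cn/d^j\qquad\text{and}\qquad N(b+\eta)\ge\lfloor cn/d^j\rfloor .
\]
Let $w$ be admissible in Definition~\ref{def:N}, and set $S=\{i:w_i\ge b-\eta\}$ and $S'=\{i:w_i<\eta\}$. From $0=\one^\T w\ge-b|S'|+\eta(n-|S'|)$ we get $|S'|\ge n\eta/(b+\eta)$. No walk of length $j$ joins $S$ to $S'$, because $j\tau<b-2\eta$. Let $E$ be the adjacency matrix. Its spectral decomposition gives
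\[
0=\one_S^\T E^j\one_{S'}\ge\frac{d^j|S||S'|}n-(K\sqrt d)^j\sqrt{|S||S'|}.
\]
Thus $|S||S'|\le K^{2j}n^2/d^j$, which proves the first bound.

For the second, take any set $S$ of size $\lfloor cn/d^j\rfloor$, which we may assume is nonempty. Let $w_i=\max\{-\eta,\,b+\eta-\tau\dist(i,S)\}$. This vector equals $-\eta$ outside the at most $2^jcn$ vertices within distance $j$ of $S$. For small $c$ it follows that $\bar w\le0$. Then $w-\bar w\one$ is admissible and is at least $b+\eta$ on $S$.

\medskip\noindent\textbf{Part 4:} Let $j$ be the largest integer less than $b/\tau$, and let $\eta=(b-j\tau)/2$. An admissible $w$ has a nonpositive entry, and so $\max_iw_i\le j\tau<b-\eta$. Hence $N(b-\eta)=0$. The claim follows from Theorem~\ref{thm:general} and Part 1 of Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Proposition~\ref{prop:unbounded}}

The alternatives in Appendix~\ref{app:part1} are separated from $\sF(w)$ for all $w\in\R^n$, so that proof gives the lower bound.

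The function $F$ is bounded on $\R$ and Lipschitz on a neighborhood of $[-\tau,\tau]$. Hence $|F(x)-F(y)|\le C|x-y|$ for $|x|\le\tau$ and all real $y$. It follows that
\[
\inf_{w\in\R^n}\|P-\sF(w)\|_\Fr^2\le\|P-\sF(w^*)\|_\Fr^2\le C\|\Pi\theta\|^2 .
\]
Every null model has $\Pi\theta=0$. By Part 1 of Lemma~\ref{lem:basic}, the test based on $T_1$ alone gives $n^2\ec^2\le Cs_0$, and $s_0\le C\sqrt m/k$ when $k\ge C\log n$. \qed

\end{document}
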